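# Can Rational Inattention Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an agent who remembers only what he attends to learn to attend as rational inattention theory says he should? I study a repeated decision with finitely many states (at least four) and fewer actions than states. The agent may run any experiment, at a cost satisfying monotonicity, smoothness and curvature conditions, and he sees only its signal and a binary outcome. When the frequencies of the states are unknown, the answer singles out one cost. Every discounted Bayesian ends up attending optimally, given the actions he keeps using, if and only if the cost is a multiple of Shannon mutual information on experiments with fewer signals than states. Under mutual information, a logit rule that reinforces the agent's own past choices has worst-case regret $O(T^{1/3})$, an order that cannot be improved in general. Every other cost in the class admits tasks where worst-case regret is of order $T^{1/2}$, and priors under which an optimizing Bayesian learns nothing. When the unknown is instead how states predict the outcome, both failures occur at every nondegenerate optimum of a forecasting task, under every cost in the class, Shannon's included. (JEL: C11, D83, D84)

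## 1. Introduction

Deciding what to look at takes knowledge. A recruiter who skims applications should know which kinds of applicant are common. A doctor with ten minutes per patient should know which conditions are going around. Models of rational inattention give people this knowledge for free. Yet the recruiter's experience consists of the applications he skimmed, and the doctor's of the ten-minute visits. Can experience of this kind teach them how to attend?

Schwartzstein (2014) argues that it may not, because inattention removes the data that rational expectations would have to come from. His agent follows a heuristic attention rule and is naive about the gaps in his memory. This leaves open how far the objection reaches against rational inattention itself, where the agent optimizes and can design any signal.

In this paper I determine its reach for a broad class of attention costs. The key observation is that an inattentive agent can always count his own choices. Under mutual information, these counts contain everything about the distribution of states that he needs in order to improve his attention. The main result is that no other cost has this property. Under any other cost there are errors that distort attention and leave no trace in what is attended to. Finding them requires attending badly on purpose.

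Section 2 presents the model. There are $n\ge4$ states and fewer than $n$ actions, so that optimal attention compresses the state. Costs are *regular*: Blackwell monotone, convex, and suitably smooth and curved. They need not be posterior separable.

Section 3 treats an agent who knows payoffs but not the frequencies of states. Theorem 1 shows that three tests of learnability, based on self-confirming beliefs, Bayesian long-run behavior and regret, are passed by the same regular costs. These are the costs that equal a multiple of mutual information on experiments with fewer than $n$ signals. The first two tests ask only for optimality given the actions in use.

Section 4 finds the speed of learning. Under mutual information, a habit rule that holds no beliefs about states attains the best worst-case order of regret, $T^{1/3}$. Near a nondegenerate optimum, it can be tuned to have at most logarithmic regret. Every other regular cost has a nondegenerate optimum near which the best order is $T^{1/2}$.

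Section 5 returns to Schwartzstein's forecasting problem, where frequencies are known and predictive relationships are not. There, the order is $T^{1/2}$ near every nondegenerate optimum, whatever the regular cost. Section 6 discusses earlier work and Section 7 concludes. The Appendix contains all proofs.

## 2. Model

### 2.1. Setup

Each period a state $z\in Z$ is drawn independently from a full-support distribution $g$, where $|Z|=n\ge4$. A *task* consists of a set $A$ of $k$ actions, with $2\le k<n$, and a payoff $\pi(a,y)$. Given $(a,z)$, the outcome $y\in\{0,1\}$ equals 1 with probability $\theta(a,z)\in(0,1)$. Call $e=(g,\theta)$ the *environment*, and let $u(a,z)=E[\pi(a,y)\mid a,z]$.

An *experiment* is a map $\tau:Z\to\Delta(S)$ with $S$ finite. Write $\tau_s=(\tau(s|z))_{z\in Z}$ for the likelihood vector of signal $s$, and $|\tau_s|$ for the sum of its entries. An experiment is *nondegenerate* if it has at least two signals and its likelihood vectors are strictly positive and linearly independent.

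The agent chooses a *plan*: an experiment whose signals are pairs $s=(a,i)$. He takes action $a$, and $i$ stands for anything else he notices. Merging signals with the same action gives the plan's *choice rule* $\bar\tau:Z\to\Delta(A)$, which is itself a plan. His expected net payoff is

$$V_e(\tau)=\sum_{a,z}g(z)\bar\tau(a|z)u(a,z)-C(\tau,g).$$

Afterward he remembers his plan, $s$ and $y$. He does not see $z$.

### 2.2. The Cost of Attention

The cost $C$ is measurable, with values in $[0,\infty]$. To measure how far the signals of a plan $\tau$ are from those of a choice rule $\sigma$, let

$$J(\tau,\sigma)=\sum_{s=(a,i):\,\tau_s\neq0}|\tau_s|\left\|\frac{\tau_s}{|\tau_s|}-\frac{\sigma_a}{|\sigma_a|}\right\|^2 .$$

The following assumption is maintained throughout.

**ASSUMPTION 1.** *The cost is regular:*

1. *For each $g$, $C(\cdot,g)$ is zero at uninformative experiments, does not rise under garbling, and is convex and lower semicontinuous on each $\Delta(S)^Z$.*
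2. *Near each $(\sigma,g)$ with $\sigma$ nondegenerate, $C$ is finite and twice continuously differentiable, with positive definite Hessian in $\sigma$.*
3. *Each such pair has a neighborhood and a constant $c>0$ such that $C(\tau,g')-C(\bar\tau,g')\ge cJ(\tau,\bar\tau)$ whenever $(\bar\tau,g')$ lies in the neighborhood.*

Let $I(\tau,g)$ be the mutual information between state and signal.

**DEFINITION 1.** The cost is *Shannon* if there is $\lambda>0$ such that $C(\tau,g)=\lambda I(\tau,g)$ for all $g$ and all experiments with fewer than $n$ signals.

### 2.3. Rational Expectations and Learning

An agent with rational expectations maximizes $V_e$. Since $V_e(\tau)\le V_e(\bar\tau)$, he needs only choice rules.

For a Shannon cost the solution is known. Put $\varphi_a(z)=\exp(u(a,z)/\lambda)$, and for $q\in\Delta(A)$ define

$$f_q(z)=\sum_aq_a\varphi_a(z),\qquad \sigma^q(a|z)=\frac{q_a\varphi_a(z)}{f_q(z)},\qquad W(q)=\sum_zg(z)\log f_q(z).\tag{1}$$

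**OBSERVATION 1** (Matějka and McKay 2015; Caplin, Dean, and Leahy 2019). *Under a Shannon cost, the optimal choice rules are exactly the rules $\sigma^q$ for which $q$ maximizes $W$. Such a $q$ is the distribution of actions under $\sigma^q$, and $\max V_e=\lambda\max W$.*

An agent who does not know $e$ follows a *strategy*, a possibly randomized map from what he remembers to plans. His *loss* from a plan and his *regret* are

$$\ell_e(\tau)=\max V_e-V_e(\tau),\qquad \mathrm{Reg}_T(e)=E_e\sum_{t\le T}\ell_e(\tau_t).$$

*Minimax regret* over a set of environments is the infimum over strategies of the supremum of $\mathrm{Reg}_T$ over the set. A *Bayesian* has a prior over $e$ and a discount factor $\delta\in(0,1)$, and maximizes $E\sum_t\delta^{t-1}V_e(\tau_t)$. In almost sure statements about him, $e$ is drawn from his prior.

### 2.4. Discussion of Assumptions

Part 1 of Assumption 1 describes the canonical costs of de Oliveira et al. (2017). Part 3 says that noticing more than the action requires has a second-order cost.

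All three parts hold for posterior-separable costs $C=\sum_sP(s)H(\gamma_s,g)-H(g,g)$, where $\gamma_s$ is the posterior, under the following conditions. The function $H$ is convex and lower semicontinuous in $\gamma$, and in the interior it is twice continuously differentiable with positive definite Hessian in $\gamma$. This covers mutual information, the quadratic cost, and the log-likelihood-ratio costs of Pomatto, Strack, and Tamuz (2023) with positive coefficients. Regularity is preserved by smooth convex transformations that fix zero and have positive slope. A posterior-separable cost that is Shannon equals $\lambda I$ on all experiments. Appendix A.7 verifies these claims.

The cost is evaluated at the true $g$, and incurring it gives no information beyond $s$. For costs that do not depend on $g$, the agent observes his entire realized payoff. The positive results below never use $y$, while the negative results allow the agent to use it.

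## 3. Long-Run Attention

In this section and the next, $\theta$ is known and $g$ is not. An agent who stops taking an action may never find out that it is good, as in a bandit problem. The following definition sets that familiar failure aside.

**DEFINITION 2.** A choice rule is *optimal on its support* at $g$ if it maximizes the payoff among choice rules that use only the actions it uses. It is *self-confirming* at $g$ if it is optimal for some $g'$ under which it generates the same distribution of $(a,y)$ as under $g$.

**THEOREM 1.** *For a regular cost and $n\ge4$, the following are equivalent. Statements 2–5 are required for every task with fewer than $n$ actions, every known $\theta$, and every compact set $\mathcal G$ of full-support distributions.*

1. *The cost is Shannon.*
2. *A choice rule that is self-confirming at any $g$ is optimal on its support at that $g$.*
3. *For every prior on $\mathcal G$, every $\delta$ and every optimal strategy, almost surely all limit points of $\bar\tau_t$ are optimal on their support at the true $g$.*
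4. *Minimax regret over $\mathcal G$ is $O(T^{1/3})$.*
5. *Minimax regret over $\mathcal G$ is $o(T^{1/2})$.*

The propositions that follow give the two directions in more detail.

**PROPOSITION 1.** *If the cost is Shannon, statements 2 and 3 hold.*

To see why, write $W_a=\partial W/\partial q_a$. Under $\sigma^q$ the agent takes action $a$ with probability

$$\Pr(a)=q_aW_a(q).\tag{2}$$

He expects to take it with probability $q_a$. So he is unsurprised by his own behavior exactly when $W_a(q)=1$ for every action in use, and this is the first-order condition for the true $g$. His beliefs about states may remain far from the truth.

**PROPOSITION 2.** *If the cost is not Shannon, there are a task and a constant $c>0$ with the following property. For every $\delta$ there are a known $\theta$ and a two-point prior over $g$ under which optimal strategies exist, and each of them uses the same choice rule forever and never changes the prior. That rule uses every action, and it loses at least $c\sqrt{1-\delta}$ per period under either value of $g$.*

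The central step is to show that every non-Shannon cost admits an error that matters and cannot be seen. Suppose there is none. Then the marginal cost of attention in a state, per unit of that state's probability, depends on $g$ only through the action frequencies. Marginal costs are derivatives of a single function, so their cross derivatives are symmetric. Together these facts force

$$C(\sigma,g)=\sum_zg(z)F\big(\sigma(\cdot|z)\big)-F\Big(\sum_zg(z)\sigma(\cdot|z)\Big)\tag{3}$$

for some function $F$. Monotonicity under garbling then forces $F$ to be a multiple of negative entropy, up to an affine term.

Given an invisible error of size $h$, distorting attention by $\varepsilon$ costs about $\varepsilon^2$. It yields information worth about $\varepsilon^2h^4$ in each later period. When $h^4$ is small relative to $1-\delta$, no distortion pays.

The costs $I$ and $I+I^2$ illustrate how sharp the distinction is. Both produce logit behavior under rational expectations. Under the second, the marginal price of information depends on how much is being processed. That amount is not pinned down by the agent's choice frequencies, and Proposition 2 applies.

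## 4. The Speed of Learning

Equation (2) suggests a procedure. Use the logit rule $\sigma^{q_t}$, starting from uniform $q_1$, and shift weight toward the action just taken:

$$q_{t+1,a}=\frac{q_{t,a}+\eta_t\mathbf 1\{a_t=a\}+m\eta_t^2}{1+\eta_t+km\eta_t^2}.\tag{4}$$

Here $m=4R+6$, with $R=\max_{a,b,z}\varphi_a(z)/\varphi_b(z)$. The term $m\eta_t^2$ keeps rare actions in use. Call this the *habit rule*. Below, $t_0\geq1$ is any constant large enough that $\eta_1\le1/(km)$.

For a maximizer $q^*$ of $W$, let $\nu_a=1-W_a(q^*)\ge0$. This is the slack in the first-order condition for action $a$, and it is zero if $q^*_a>0$.

**PROPOSITION 3.** *Let the cost be Shannon and let $\mathcal G$ be a compact set of full-support distributions.*

1. *With $\eta_t=(t+t_0)^{-2/3}$, the habit rule has regret $O(T^{1/3})$, uniformly on $\mathcal G$.*
2. *Suppose that on $\mathcal G$ the maximizer $q^*$ is unique and $\min_a(q_a^*+\nu_a)$ is bounded away from zero, as is the case near a nondegenerate optimum. With $\eta_t=\kappa/(t+t_0)$ and $\kappa$ large enough, the habit rule has regret $O(\log T)$, uniformly on $\mathcal G$.*
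3. *If $C=\lambda I$ on all experiments, there are a two-action task, a known $\theta$ and a set $\mathcal G$ for which minimax regret is at least a constant times $T^{1/3}$ for large $T$.*

Regret is measured against the unrestricted optimum, so the habit rule also learns which actions are worth using. That is the slow part. The example in part 3 lies at the threshold where paying any attention becomes worthwhile.

**PROPOSITION 4.** *If the cost is not Shannon, there are a task, a known $\theta$ and a distribution $g$ with a nondegenerate optimum, such that minimax regret over every sufficiently small ball around $g$ is of exact order $T^{1/2}$.*

*Suppose further that $C$ is not a multiple of $I$ on experiments with at most $k$ signals, for some $k$ with $3\le k\le n/3$. Then the example can be chosen so that the lower bound also holds for regret averaged over any prior whose density is bounded below on the ball.*

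The second part shows that, with enough states, slow learning does not depend on a special prior or a special value of $g$.

## 5. Learning What Matters

Now let $g$ be known and $\theta$ unknown. In a *forecasting task*, $A\subset[0,1]$, the payoff is $\pi(a,y)=-B(a-y)^2$ for some $B>0$, and $\theta(a,z)=\theta(z)$. This is Schwartzstein's prediction problem with finitely many forecasts and optimally chosen attention.

**PROPOSITION 5.** *Take any regular cost, any forecasting task with fewer than $n$ forecasts, and any $\theta_0$ at which an optimal choice rule $\sigma_0$ is nondegenerate.*

1. *There is $c>0$ such that, for every $\delta$, some two-point prior with mean $\theta_0$ makes it optimal to use $\sigma_0$ forever. Every optimal strategy has this choice rule and loses at least $c\sqrt{1-\delta}$ per period.*
2. *Minimax regret over every sufficiently small ball around $\theta_0$ is of exact order $T^{1/2}$. The lower bound also holds on average under any prior whose density is bounded below on the ball.*

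Such $\theta_0$ exist for every regular cost. With $A=\{0,1\}$ we have $u(1,z)-u(0,z)=B(2\theta(z)-1)$, so any nondegenerate rule satisfies the first-order conditions for suitable $B$ and $\theta$.

The agent here can check that each forecast is followed by the average outcome he expected. That gives him $k$ equations for $n$ unknowns. A doctor may overrate one symptom and underrate another, and still be correct about the rate of illness among the patients he refers and among those he sends home. Mutual information protects against unseen errors about how often symptoms occur, but no regular cost protects against unseen errors about what they mean.

## 6. Relationship to Existing Literature

The question comes from Schwartzstein (2014, Section 6). Hanna, Mullainathan, and Schwartzstein (2014) and Gagnon-Bartsch, Rabin, and Schwartzstein (2023) show how mistaken beliefs survive by directing attention. Here the agent's model is correct, and the issue is which attention costs let him learn.

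The closest earlier work is Caplin, Leahy, and Matějka (2015, 2016). Their successive generations of agents have Shannon costs and learn from market shares. In steady state they choose among the surviving options as if they knew the true distribution. The idea behind Proposition 1 is theirs, and I combine it with martingale arguments in the style of Easley and Kiefer (1988) to cover a forward-looking agent with sampled data. The contributions of this paper are the converse, the rates, and the contrast in Section 5.

Mutual information has other characterizations. Caplin, Dean, and Leahy (2022) use invariance under compression within the uniformly posterior-separable class. Bloedel, Denti, and Pomatto (2026) use an independence property within the Csiszár class. Theorem 1 assumes neither functional form. Costs of the form (3) are the Bregman informations used by Fosgerau et al. (2020). The last step of Lemma 5, from (3) to entropy, is a smooth version of a known fact: on three or more points, a Bregman divergence that respects sufficiency is a multiple of Kullback–Leibler divergence (Jiao et al. 2014).

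The habit rule is a sampled Blahut–Arimoto iteration. It is related to natural type selection in lossy compression (Zamir and Rose 2001) and to Soft-Bayes (Orseau, Lattimore, and Legg 2017), which observes the state. Weinberger and Zamir (2025) point out that natural type selection lacks regret bounds at finite block lengths. They obtain order $T^{k/(k+1)}$, up to logarithms, with a bandit algorithm. Their objective is a code length, so the bounds are not directly comparable.

Traps at uninformative actions go back to Rothschild (1974) and McLennan (1984), and self-confirming beliefs to Fudenberg and Levine (1993), among others. The step from an uninformative optimum to $T^{1/2}$ regret follows Broder and Rusmevichientong (2012). Liu (2026) uses a criterion like the blind directions of the Appendix in linear-quadratic control. What has to be established here is which costs produce such optima, and that richer experiments offer no cheap way around them.

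## 7. Conclusion

Within the regular class, and in tasks with fewer actions than states, mutual information is the only cost under which unseen errors about frequencies never distort attention among the actions in use. It is also the only one under which worst-case regret always grows more slowly than $T^{1/2}$. No regular cost offers this protection when predictive relationships are unknown.

The results have two limits. The state space is finite. And the permanent traps use two-point priors: for priors with densities I prove that learning is costly, but not that it stops.

## Appendix: Proofs

The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $T$, $h$, $\delta$, the plan or the strategy. The gradient $\nabla$ is taken within the affine space of choice rules. Write $P_e^\tau$ for the distribution of $(s,y)$, and let

$$d(\tau,\sigma)=\|\bar\tau-\sigma\|^2+J(\tau,\sigma).$$

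This quantity is bounded.

### A.1. Local Estimates

**LEMMA 1.** *Let $\sigma_0$ be a nondegenerate optimum at $e_0$. Every $e$ near $e_0$ has a unique optimal choice rule $\sigma(e)$, continuously differentiable in $e$. For all $e,e'$ near $e_0$, all $\sigma$ near $\sigma_0$ and all plans $\tau$:*

*(a)* $V_e(\tau)\le V_e(\sigma)+\nabla V_e(\sigma)\cdot(\bar\tau-\sigma)-c\,d(\tau,\sigma)$.

*(b)* $c\|\nabla V_e(\sigma)\|^2\le\ell_e(\sigma)\le K\|\nabla V_e(\sigma)\|^2$.

*(c) If $P_e^\sigma=P_{e'}^\sigma$, then* 
$$\sum_{s,y}\frac{(P_e^\tau-P_{e'}^\tau)^2}{\min(P_e^\tau,P_{e'}^\tau)}\le K\|e-e'\|^2d(\tau,\sigma).$$

*Proof.* Choose a ball $\mathcal B$ of radius $2r$ around $\sigma_0$, and a neighborhood of $e_0$, on which part 3 of Assumption 1 applies and the Hessian of $V_e$ has eigenvalues in $[-K,-c]$. Take $\sigma$ within $r$ of $\sigma_0$.

The concave function $\sigma'\mapsto V_e(\sigma')-V_e(\sigma)-\nabla V_e(\sigma)\cdot(\sigma'-\sigma)$ vanishes at $\sigma$ and is at most $-c\|\sigma'-\sigma\|^2$ within distance $r$ of it. By concavity, and because choice rules form a bounded set, this bound holds everywhere with a smaller $c$.

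If $\bar\tau\in\mathcal B$, then $V_e(\tau)\le V_e(\bar\tau)-cJ(\tau,\bar\tau)$ and $J(\tau,\sigma)\le2J(\tau,\bar\tau)+K\|\bar\tau-\sigma\|^2$, which gives (a). If $\bar\tau\notin\mathcal B$, then $\|\bar\tau-\sigma\|\ge r$, so $d(\tau,\sigma)\le K\|\bar\tau-\sigma\|^2$, and (a) follows from $V_e(\tau)\le V_e(\bar\tau)$.

The implicit function theorem gives a $C^1$ solution $\sigma(e)$ of $\nabla V_e=0$. By (a) it is the unique optimal choice rule. The upper bound in (b) follows from (a). The lower bound follows by moving from $\sigma$ by a small fixed multiple of the gradient.

For (c), write $P_e^\tau(s,y)=\tau_s\cdot\omega^e_{ay}$, where $\omega^e_{ay}(z)=g(z)\Pr(y|a,z)$. These vectors are bounded below and Lipschitz in $e$. By hypothesis $\sigma_a\cdot(\omega^e_{ay}-\omega^{e'}_{ay})=0$. Hence

$$|P_e^\tau(s,y)-P_{e'}^\tau(s,y)|\le K\|e-e'\|\,|\tau_s|\left\|\frac{\tau_s}{|\tau_s|}-\frac{\sigma_a}{|\sigma_a|}\right\|,$$

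while both probabilities are at least $c|\tau_s|$. ∎

The next lemma is Le Cam's two-point argument.

**LEMMA 2.** *Suppose that $\ell_e(\tau)+\ell_{e'}(\tau)\ge\varepsilon$ and $\mathrm{KL}(P_e^\tau\|P_{e'}^\tau)\le\iota\,\ell_e(\tau)$ for all plans. Then every strategy satisfies*
$$\mathrm{Reg}_T(e)+\mathrm{Reg}_T(e')\ge\min\{\varepsilon T/2,\ 1/(2\iota)\}.$$

*Proof.* By the chain rule, the divergence between the two laws of the $T$-period history is at most $\iota\,\mathrm{Reg}_T(e)$. If $\mathrm{Reg}_T(e)\le1/(2\iota)$, Pinsker's inequality shows that the minimum of the two laws has mass at least $1/2$. Integrate $\sum_t(\ell_e+\ell_{e'})(\tau_t)\ge\varepsilon T$ against this minimum. ∎

Let $e$ have a nondegenerate optimum $\sigma$. A direction $w$ that moves only $g$ or only $\theta$ is *blind* at $e$ if

- $P^\sigma_{e+hw}$ does not depend on $h$, and
- $\nabla V_{e+hw}(\sigma)$ has a nonzero derivative at $h=0$.

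**LEMMA 3.** *(a) If $w$ is blind at $e$, then for large $T$ every strategy satisfies*
$$\mathrm{Reg}_T(e)+\mathrm{Reg}_T(e+T^{-1/4}w)\ge c\sqrt T.$$

*(b) Suppose $w(\cdot)$ is a $C^1$ field of blind directions on an open set of values of the unknown parameter. Under any prior whose density is bounded below on that set, average regret is at least $c\sqrt T$ for large $T$.*

*Proof.* Let $e'=e+hw$ with $h>0$ small. Then $\|\nabla V_{e'}(\sigma(e))\|\ge ch$. Since the Hessian is bounded, $\|\sigma(e')-\sigma(e)\|\ge ch$.

Lemma 1(a) gives $\ell_e(\tau)\ge c\,d(\tau,\sigma(e))$, and likewise for $e'$. Hence $\ell_e+\ell_{e'}\ge ch^2$. Since KL divergence is at most $\chi^2$ divergence, Lemma 1(c) gives $\mathrm{KL}(P_e^\tau\|P_{e'}^\tau)\le Kh^2\ell_e(\tau)$. Lemma 2 with $h=T^{-1/4}$ proves (a).

For (b), these constants are uniform over $e$ in a small closed ball, by continuity. Integrate (a) over that ball. For small $h$, the map $e\mapsto e+hw(e)$ is injective on it, has Jacobian at least $1/2$, and takes values in the open set. So both integrals are at most $K$ times average regret. ∎

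**LEMMA 4.** *Let $\sigma_0$ be a nondegenerate optimum at $e_0$. There is $K_0$ with the following property. Suppose that $e_+$ and $e_-$ are near $e_0$ and*

$$P_{e_+}^{\sigma_0}=P_{e_-}^{\sigma_0},\qquad\nabla V_{e_+}(\sigma_0)=-\nabla V_{e_-}(\sigma_0),\qquad K_0\|e_+-e_-\|^4<1-\delta.$$

*Under the uniform prior on $\{e_+,e_-\}$, using $\sigma_0$ forever is optimal. Under every optimal strategy, almost surely $\bar\tau_t=\sigma_0$ and the posterior equals the prior for all $t$.*

*Proof.* Put $\varepsilon=\|e_+-e_-\|$. The two gradients differ by at most $K\varepsilon$, so each has norm at most $K\varepsilon$.

Fix a strategy. Let $p_t$ be the posterior probability of $e_+$, let $\xi_t=p_t-1/2$, and let $d_t=d(\tau_t,\sigma_0)$. By Lemma 1(a), the conditional expected gain from $\tau_t$ over $\sigma_0$ is at most

$$K\varepsilon|\xi_t|\sqrt{d_t}-2cd_t\le K\varepsilon^2\xi_t^2-cd_t.$$

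Write $P_\pm=P^{\tau_t}_{e_\pm}$. Bayes' rule gives

$$p_{t+1}-p_t=\frac{p_t(1-p_t)(P_+-P_-)}{p_tP_++(1-p_t)P_-},$$

evaluated at the observation. By Lemma 1(c), the conditional variance of this increment is at most $K\varepsilon^2d_t$. As $\xi_t$ is a martingale starting at zero, $E\xi_t^2\le K\varepsilon^2\sum_{j<t}Ed_j$.

The discounted gain over always using $\sigma_0$ is therefore at most

$$\left(\frac{K\varepsilon^4}{1-\delta}-c\right)\sum_t\delta^{t-1}Ed_t.$$

For $K_0=K/c$ the first factor is negative. So the constant strategy is optimal, and every optimal strategy has $d_t=0$, hence $\xi_t=0$, almost surely. ∎

### A.2. Costs without Blind Directions

Fix $k$ with $3\le k<n$. Describe a strictly positive $k$-signal experiment by its rows $x_z=\sigma(\cdot|z)$, which lie in the open simplex $\Delta_k^\circ$. Let $X$ be the set of nondegenerate $x=(x_z)_z$. Define the marginal cost

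$$M_z(x,g)=g(z)^{-1}\nabla_{x_z}C(x,g).$$

Consider the condition

$$D_gM(x,g)[v]=0\quad\text{for all }x\in X,\text{ all }g,\text{ and all }v\text{ with }\sum_zv(z)x_z=0.\tag{A.1}$$

Any such $v$ has entries summing to zero.

**LEMMA 5.** *If (A.1) holds, there is $\lambda>0$ such that $C=\lambda I$ for all $g$ and all experiments with at most $k$ signals.*

*Proof. Step 1: marginal costs separate locally.* Put $q=\sum_zg(z)x_z$. For $x\in X$, the map $(x,g)\mapsto(x,q)$ is a submersion with convex fibers onto an open set $U$. By (A.1), $M$ is constant on the fibers. So $M_z(x,g)=\mu_z(x,q)$ with $\mu_z\in C^1(U)$.

Write $D_z$ for the derivative in $x_z$ at fixed $q$. For $z\ne z'$, the $(z,z')$ block of the Hessian of $C$ is

$$g(z)\big(D_{z'}\mu_z+g(z')D_q\mu_z\big).$$

It equals the transpose of the $(z',z)$ block. Dividing by $g(z)g(z')$ gives

$$\frac{D_{z'}\mu_z}{g(z')}-\frac{(D_z\mu_{z'})^\top}{g(z)}+\Big(D_q\mu_z-(D_q\mu_{z'})^\top\Big)=0.\tag{A.2}$$

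The matrices in (A.2) depend only on $(x,q)$.

Call $x$ *generic* if any $k$ of its rows are linearly independent. Then any $k+1$ rows have a linear relation with all coefficients nonzero. So the space of $v$ with $\sum_z v(z)x_z=0$ lies in no coordinate hyperplane, and the vectors with no zero entry are dense in it.

Take generic $x$, such a $v$, and $g$ for which the ratios $g(z)/v(z)$ are distinct. Replacing $g$ by $g+hv$ leaves $(x,q)$ unchanged. The functions

$$\frac1{g(z')+hv(z')},\qquad\frac1{g(z)+hv(z)},\qquad1$$

of $h$ are linearly independent on any interval, since the first two have different poles. So all three matrix coefficients in (A.2) vanish. Such pairs $(x,g)$ are dense, so throughout $U$

$$D_{z'}\mu_z=0,\qquad D_q\mu_z=(D_q\mu_{z'})^\top\qquad(z\ne z').$$

Applied to three distinct states, the second identity shows that all $D_q\mu_z$ equal one symmetric matrix, say $-\Lambda$. The diagonal blocks of the Hessian then show that $\Lambda_z=D_z\mu_z$ is symmetric.

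On a product of small balls in $U$, $\mu_z$ depends only on $(x_z,q)$. Thus $\Lambda$ is a function of $(x_z,q)$ and also of $(x_{z'},q)$, so it is a function of $q$ alone. Locally, then, $\mu_z$ is a $C^1$ function of $x_z$ plus a $C^1$ function of $q$, and $\Lambda_z$ depends on $x_z$ alone.

*Step 2: the cost has the form (3).* Among $(n-1)\times(k-1)$ matrices, those of deficient rank form an algebraic set of codimension $n-k+1\ge2$. Removing such a set from a convex open set leaves it connected. This has three consequences.

- The set $X$ is connected, since $x\in X$ exactly when the matrix $(x_{z'}-x_z)_{z'\ne z}$ has full rank.
- For the same reason, the set of $(x,g)$ with $x\in X$ and a given value of $x_z$ is connected.
- The set of $(x,g)$ with $x\in X$ and a given value of $q$ is connected. For fixed $g$ it is parametrized by the full-rank matrices $(x_{z'}-q)_{z'\ne z}$ in a convex neighborhood of zero. A sufficiently small full-rank matrix is admissible along any given segment of $g$'s, which links these sections.

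Hence $\Lambda_z$ and $\Lambda$ are globally functions of $x_z$ and of $q$, defined on all of $\Delta_k^\circ$. They are continuous, symmetric, and locally Jacobians of $C^1$ maps. Since $\Delta_k^\circ$ is convex, they are Hessians of $C^2$ functions $F_z$ and $F$.

The difference $\mu_z-\nabla F_z(x_z)+\nabla F(q)$ has zero derivative on the connected set $U$. Absorb this constant into $\nabla F_z$. Then

$$C(x,g)-\sum_zg(z)F_z(x_z)+F(q)$$

does not depend on $x\in X$. The function $C(\cdot,g)$ is convex and finite on a dense subset of the strictly positive experiments, so it is finite and continuous on all of them. The identity extends to them.

When all rows equal $p$, $C$ attains its minimum, zero. The first-order condition gives $\nabla F_z(p)=\nabla F(p)$ for every $p$, and the zero value fixes the constants. This proves (3) for strictly positive experiments.

*Step 3: $F$ is entropic.* Fix $p\in\Delta_k^\circ$ and let $Q$ be the Hessian form of $F$ at $p$. Take $\zeta:Z\to\mathbb R$ with mean 0 and variance 1 under $g$. For a tangent vector $\xi$, the experiment with rows $p+\varepsilon\zeta(z)\xi$ costs $\varepsilon^2Q(\xi,\xi)/2+o(\varepsilon^2)$.

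Let $a,b,b'$ be distinct signals. Consider the garbling that merges $b$ and $b'$ and then splits them in the ratio $p_b:p_{b'}$. It fixes $p$. Writing $\mathbf 1_a$ for unit vectors, it sends

$$\xi_t=\mathbf 1_a-p+t(\mathbf 1_b-\mathbf 1_{b'})$$

to $\xi_0$. Monotonicity gives $Q(\xi_0,\xi_0)\le Q(\xi_t,\xi_t)$ for all real $t$. Hence

$$Q(\mathbf 1_a-p,\ \mathbf 1_b-\mathbf 1_{b'})=0.$$

Extend $F$ to the positive orthant by $\Phi(p)=|p|F(p/|p|)$. By Euler's identity the Hessian of $\Phi$ annihilates $p$, so the last display says that $\Phi_{ab}=\Phi_{ab'}$. All off-diagonal second derivatives are therefore equal. Call their value $-\lambda(p)/|p|$. Euler's identity then gives

$$\Phi_{bb}=\frac{\lambda(p)}{p_b}-\frac{\lambda(p)}{|p|}.$$

The function $\Phi_b-\Phi_{b'}$ does not depend on $p_a$. Neither, then, does its derivative in $p_b$, which is $\lambda(p)/p_b$. As $a$ was arbitrary, $\lambda$ is constant. So $F(p)=\lambda\sum_ap_a\log p_a$ plus an affine function, and (3) reads $C=\lambda I$. Positive definiteness gives $\lambda>0$.

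A lower semicontinuous convex function is continuous along segments from the interior to the boundary. So $C=\lambda I$ for all $k$-signal experiments. Experiments with fewer signals are equivalent to ones with unused signals. ∎

**LEMMA 6.** *If (A.1) fails, some $k$-action task has an environment with a nondegenerate optimum and a blind direction that moves only $g$. If $n\ge3k$, the direction can be extended to a $C^1$ field of blind directions on a neighborhood of $g$, with $\theta$ fixed.*

*Proof.* Let (A.1) fail at $(x,g,v)$. Both $D_gM$ and the space of admissible $v$ vary continuously on $X$. So we may take $x$ generic and $v$ with no zero entry. Write $\sigma$ for the experiment $x$, and set

$$u(a,z)=M_z(x,g)_a+b(z).$$

For every $b\in\mathbb R^Z$ we have $\nabla V(\sigma)=0$, so $\sigma$ is optimal. The $k$ vectors $(v(z)\sigma(a|z))_z$ are linearly independent. Hence we can choose $b$ so that

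$$\sum_zv(z)\sigma(a|z)u(a,z)=0\quad\text{for all }a.\tag{A.3}$$

Realize $u$ by taking $\pi(a,y)=B(y-1/2)$ and $\theta=1/2+u/B$, with $B$ large. By (A.3) and $v\cdot\sigma_a=0$, the distribution of $(a,y)$ under $\sigma$ is constant along $g+hv$. The derivative of $\nabla V(\sigma)$ along this line has components $-g(z)D_gM_z[v]$, which are not all zero. So $v$ is blind.

Now let $n\ge3k$. The solutions $b$ of (A.3) form an affine space of dimension $n-k\ge2k$. I claim that for some solution the $2k$ vectors $\sigma_a$ and $\sigma_au(a,\cdot)$, with products taken state by state, are linearly independent. A linear relation among them reads

$$\sum_a\big(\alpha_a+\alpha'_aM_z(x,g)_a\big)\sigma(a|z)+b(z)\sum_a\alpha'_a\sigma(a|z)=0\quad\text{for all }z.$$

Here $\alpha'\ne0$, so we can normalize it. Suppose the last sum vanishes at exactly $j$ states. Genericity gives $j\le k-1$ and leaves $k-1-j$ degrees of freedom for $\alpha'$. The vector $b$ is determined by $\alpha'$, the $k$ numbers $\alpha_a$, and its own values at those $j$ states. So the vectors $b$ that admit a relation lie in finitely many smooth images of manifolds of dimension at most $2k-1$. This proves the claim.

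With such a $b$, the vectors $\sigma_a(g')$ and $\sigma_a(g')\theta(a,\cdot)$ are independent for $g'$ near $g$, where $\sigma(g')$ is the optimum. Project $v$ onto their orthogonal complement. The result is $C^1$ in $g'$, and it is blind by continuity. ∎

### A.3. Proof of Proposition 1

Suppose that $\sigma$ is optimal for $g'$ and has the same action frequencies under $g$. By Observation 1, $\sigma=\sigma^q$, where $q$ is the vector of these frequencies. By (2), applied at $g$, we have $W_a(q)=1$ on the support of $q$. So $q$ maximizes the concave function $W$ on that face of the simplex. Observation 1, applied to the restricted action set, shows that $\sigma$ is optimal on its support. This proves statement 2.

For statement 3, let $\Pi_t$ be the posterior over $g$. Let $r_t(\tau)=\int V_g(\tau)\,d\Pi_t$, and let $r_t^*$ be its maximum over choice rules. Almost surely $\Pi_t$ converges weakly to the posterior $\Pi_\infty$ given the whole history, and the true $g$ lies in the support of $\Pi_\infty$. Also $r_t\to r_\infty$ uniformly on choice rules.

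Let $U_t$ be the conditional expected continuation payoff, multiplied by $1-\delta$. The agent could repeat a maximizer of $r_t$ forever, so optimality gives

$$U_t\ge r_t^*\ge r_t(\bar\tau_t)\ge r_t(\tau_t).$$

In particular $U_t$ is bounded. The recursion for $U_t$ gives

$$(1-\delta)E[U_t-r_t(\tau_t)]=\delta E[U_{t+1}-U_t].$$

Summing, $\sum_tE[r_t^*-r_t(\bar\tau_t)]<\infty$. So almost surely every limit point $\sigma$ of $\bar\tau_t$ maximizes $r_\infty$.

Let $\bar g_t$ and $\Sigma_t$ be the mean and covariance matrix of $\Pi_t$. Conditional on the past and on $\tau_t$,

$$E_t\big[(\bar g_{t+1}-\bar g_t)\mathbf 1\{a_t=a\}\big]=\Sigma_t\bar\tau_{t,a}.$$

Since $\bar g_t$ is a bounded martingale, $\sum_tE\|\Sigma_t\bar\tau_{t,a}\|^2<\infty$. So almost surely every limit point satisfies $\Sigma_\infty\sigma_a=0$ for all $a$. Thus $\sigma$ has the same action frequencies under $\bar g_\infty$ as under every $g$ in the support of $\Pi_\infty$.

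Mutual information is concave in $g$, and it is affine in $g$ when the signal frequencies are held fixed. Hence for every choice rule $\sigma'$,

$$V_{\bar g_\infty}(\sigma')\le r_\infty(\sigma')\le r_\infty(\sigma)=V_{\bar g_\infty}(\sigma).$$

The first paragraph now applies with $g'=\bar g_\infty$. ∎

### A.4. Proof of Proposition 2

By Lemma 5, (A.1) fails for $k=n-1$. Take $\sigma,g,v,u,\theta$ and the task from Lemma 6. Define

$$u^h(a,z)=\frac{\big[\nabla C(\sigma,g+hv)+\nabla C(\sigma,g-hv)\big](a,z)}{2g(z)}+b^h(z).$$

Since $\nabla C$ is $C^1$, the first term is $M_z(x,g)_a+o(h)$. We can therefore choose $b^h=b+o(h)$ so that $u^h$ satisfies (A.3). Put $\theta^h=1/2+u^h/B$ and $e_\pm=(g\pm hv,\theta^h)$.

By construction $P^\sigma_{e_+}=P^\sigma_{e_-}$ and $\nabla V_{e_+}(\sigma)+\nabla V_{e_-}(\sigma)=0$. Since $\theta^h=\theta+o(h)$ and $v$ is blind, both gradients have norm at least $ch$ for small $h>0$.

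Let $h$ be a sufficiently small constant times $(1-\delta)^{1/4}$. Then Lemma 4 applies, and Lemma 1(b) gives $\ell_{e_\pm}(\sigma)\ge ch^2\geq c\sqrt{1-\delta}$. ∎

### A.5. Proof of Proposition 3

Let $Q^*$ be the set of maximizers of $W$, and let $L(q)=\max W-W(q)$. Since $I(\sigma,g)\le\sum_zg(z)\mathrm{KL}(\sigma(\cdot|z)\|q)$, we have $V_e(\sigma^q)\ge\lambda W(q)$. So $\ell_e(\sigma^q)\le\lambda L(q)$, and it suffices to bound $\sum_tEL(q_t)$. All constants below are uniform on $\mathcal G$.

*Step 1: growth of $L$.* Fix $q^*\in Q^*$ and put $r=f_q/f_{q^*}\le R$. Averaging the inequality $-\log r\ge1-r+(r-1)^2/(2R^2)$ over states gives

$$L(q)\ge\sum_aq_a\nu_a+c\|f_q-f_{q^*}\|^2.$$

Hence $Q^*=\{q\in\Delta(A):f_q=f_{q^*}\}$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, with a constant that depends only on the coefficient matrix. Therefore

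$$L(q)\ge\sum_aq_a\nu_a+c\,\mathrm{dist}(q,Q^*)^2.\tag{A.4}$$

*Step 2: a drift inequality.* Let $\hat q_t$ minimize $\mathrm{KL}(\cdot\|q_t)$ over $Q^*$, and let $D_t$ be the minimum. Put $\rho_{t,a}=\hat q_{t,a}/q_{t,a}$ and $L_t=L(q_t)$. I claim that

$$E_t\exp(D_{t+1}-D_t)\le\exp\Big(-\eta_tL_t-\eta_t^2\sum_a\rho_{t,a}+km\eta_t^2\Big).\tag{A.5}$$

Drop the index $t$, and put $q'_a=q_a+m\eta^2$. The denominator in (4) is at most 2 and $\eta_t$ is decreasing, so $q_a\ge m\eta^2/2$ and $q'_a\le3q_a$. Also $W_a\le R$, $\eta R\le1/2$ and $m\eta\le1$. Using (2),

$$
\begin{aligned}
E_t\frac{q_a}{q'_a+\eta\mathbf 1\{a_t=a\}}
&=\frac{q_a}{q'_a}\Big(1-\eta W_a\frac{q_a}{q'_a+\eta}\Big)\\
&\le\Big(1-\frac{m\eta^2}{q'_a}\Big)\Big(1-\eta W_a+\frac{2R\eta^2}{q'_a}\Big)\\
&\le1-\eta W_a-\Big(\frac m2-2R\Big)\frac{\eta^2}{q'_a}\\
&\le1-\eta W_a-\frac{\eta^2}{q_a}.
\end{aligned}
$$

Next, $D_{t+1}-D_t\le\sum_a\hat q_a\log(q_{t,a}/q_{t+1,a})$. By the inequality between geometric and arithmetic means,

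$$E_t\exp(D_{t+1}-D_t)\le(1+\eta+km\eta^2)\Big(1-\eta\sum_a\hat q_aW_a-\eta^2\sum_a\rho_a\Big).$$

Concavity of $W$ and $\sum_aq_aW_a=1$ give $\sum_a\hat q_aW_a\ge1+L_t$. Applying $1+x\le\exp x$ to both factors proves (A.5).

By Jensen's inequality, $E_t[D_{t+1}-D_t]$ is at most the exponent in (A.5). Divide by $\eta_t$ and sum by parts, using $D_1\le\log k$:

$$\sum_{t\le T}E\Big[L_t+\eta_t\sum_a\rho_{t,a}\Big]\le K+\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)ED_t+km\sum_{t\le T}\eta_t.\tag{A.6}$$

*Step 3: part 1.* Let $q^\circ$ be the Euclidean projection of $q_t$ on $Q^*$. The Pythagorean inequality for divergence projections on a convex set (Csiszár 1975) states that

$$\mathrm{KL}(q^\circ\|q_t)\ge\mathrm{KL}(q^\circ\|\hat q_t)+D_t.$$

Let $\psi(\rho)=\rho-1$ for $\rho\le1$ and $\psi(\rho)=\log\rho$ for $\rho\ge1$. Then $\log\rho\le\psi(\rho)\le\rho-1$, so $\sum_aq_{t,a}\psi(\rho_{t,a})\le0$. With (A.4), this gives

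$$D_t\le\sum_aq_a^\circ\psi(\rho_{t,a})\le\sum_a(q_a^\circ-q_{t,a})\psi(\rho_{t,a})\le K\sqrt{L_t}\Big(\sum_a\psi(\rho_{t,a})^2\Big)^{1/2}.$$

For any $K$, the function $K\psi(\rho)^2-\rho$ is bounded above on $[0,\infty)$. Hence

$$\sqrt{\eta_t}\,D_t\le\frac{L_t}2+K\eta_t\sum_a\psi(\rho_{t,a})^2\le\frac{L_t}2+\eta_t\sum_a\rho_{t,a}+K\eta_t.$$

For $\eta_t=(t+t_0)^{-2/3}$ we have $1/\eta_t-1/\eta_{t-1}\le\sqrt{\eta_t}$. Substituting in (A.6) yields

$$\sum_{t\le T}EL_t\le K+K\sum_{t\le T}\eta_t=O(T^{1/3}).$$

*Step 4: part 2.* Suppose $\min_a(q_a^*+\nu_a)\ge\beta>0$. Near a nondegenerate optimum, this and the uniqueness of $q^*$ follow from Lemma 1 and Observation 1.

If $\|q_t-q^*\|\le\beta/2$, then (A.4) gives

$$D_t\le\sum_a\frac{(q_a^*-q_{t,a})^2}{q_{t,a}}\le\frac1\beta\sum_aq_{t,a}\nu_a+\frac2\beta\|q_t-q^*\|^2\le KL_t.$$

Otherwise $L_t\ge c$. In both cases $L_t\ge c_0(1-\exp(-D_t))$ for some $c_0\in(0,1]$ that does not depend on $\kappa$.

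Put $\Psi_t=E\exp(D_t)-1$. By (A.5) and the bound $\exp(-x)\le1-x/2$ on $[0,1]$,

$$1+\Psi_{t+1}\le\exp(km\eta_t^2)\big(1+(1-c_0\eta_t/2)\Psi_t\big).$$

If $\kappa\ge6/c_0$, then $\Psi_{t+1}\le(1-2/t)\Psi_t+K/t^2$ for large $t$. Induction gives $ED_t\le\Psi_t\le K/t$. Since $1/\eta_t-1/\eta_{t-1}=1/\kappa$, (A.6) gives regret $O(\log T)$.

*Step 5: part 3.* Let $A=\{0,1\}$, $\pi(a,y)=B(y-1/2)$ and $\theta(0,z)=1/2$, so that $u(0,\cdot)=0$. Choose $\theta(1,\cdot)$ and $g$ so that $\varphi=\varphi_1$ is not constant and $g\cdot\varphi=1$. Choose $v$ with entries summing to zero and $v\cdot\varphi=1$. Let $g_\pm=g\pm hv$, and let $\mathcal G$ be a short segment of this line around $g$.

For any $g'$ and any posterior $\gamma$, Jensen's inequality gives $\gamma\cdot\log\varphi-\mathrm{KL}(\gamma\|g')\le\log(g'\cdot\varphi)$. Let $S_0$ be the set of a plan's signals that lead to action 0. By Pinsker's inequality,

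$$\frac{V_{g'}(\tau)}\lambda\le P(a=1)\log(g'\cdot\varphi)-\frac12\sum_{s\in S_0}P(s)\|\gamma_s-g'\|^2.\tag{A.7}$$

Under $g_-$ the optimal payoff is therefore zero, and

$$\ell_-(\tau)\ge\lambda hP_-(a=1)+\frac\lambda2\sum_{s\in S_0}P_-(s)\|\gamma_s^--g_-\|^2.$$

Under $g_+$, putting weight $q$ on action 1 gives $W\ge qh-Kq^2$, so the optimal payoff is at least $ch^2$. By (A.7), for small $h$,

$$V_+(\tau)\le\lambda hP_+(a=1)\le2\lambda hP_-(a=1)\le2\ell_-(\tau).$$

Hence $\ell_++\ell_-\ge ch^2$.

For every signal, $|P_+(s,y)-P_-(s,y)|\le KhP_-(s)$ and $P_+(s,y)\ge cP_-(s)$. For $s\in S_0$, the difference $P_+(s,y)-P_-(s,y)$ equals

$$h\,v\cdot\tau_s=hP_-(s)\,(v/g_-)\cdot(\gamma_s^--g_-).$$

Bounding KL by $\chi^2$, we obtain

$$\mathrm{KL}(P_-^\tau\|P_+^\tau)\le Kh^2\Big(P_-(a=1)+\sum_{s\in S_0}P_-(s)\|\gamma_s^--g_-\|^2\Big)\le Kh\,\ell_-(\tau).$$

Lemma 2 with $h=T^{-1/3}$ completes the proof. ∎

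### A.6. Proofs of Propositions 4 and 5 and Theorem 1

*Lower bounds in Proposition 4.* Apply Lemmas 5, 6 and 3. Use $k=n-1$ for the first claim and the stated $k$ for the second.

*Lower bounds and the trap in Proposition 5.* Since $k<n$, there is $w\ne0$ with $\sum_zg(z)\sigma_0(a|z)w(z)=0$ for all $a$. Along $\theta_0+hw$, the distribution of $(a,y)$ under $\sigma_0$ is constant. The payoff $u(a,z)$ changes by $hB(2a-1)w(z)$, which is not a function of $z$ alone. So $\nabla V(\sigma_0)$ equals $h$ times a fixed nonzero vector, and $w$ is blind.

Part 1 follows from Lemmas 4 and 1(b), applied to $\theta_0\pm hw$ with $h$ a small constant times $(1-\delta)^{1/4}$.

For $\theta$ near $\theta_0$, project $w$ onto the orthogonal complement of the $k$ independent vectors $g\sigma_a(\theta)$. This gives a $C^1$ field of blind directions, and Lemma 3 gives both lower bounds in part 2.

*Upper bounds in Propositions 4 and 5.* For the first $\lceil\sqrt T\rceil$ periods, use a fixed nondegenerate plan with $n$ signals. Its loss is bounded on a small ball.

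Its likelihood matrix is invertible. Applying the inverse to the frequencies of $s$ estimates $g$. In a forecasting task, applying it to the frequencies of $(s,y=1)$ estimates $g(z)\theta(z)$, and hence $\theta$. After projection on the ball, the estimate $\hat e$ satisfies $E\|\hat e-e\|^2\le K/\sqrt T$.

Use $\sigma(\hat e)$ from then on. Since $\nabla V_{\hat e}(\sigma(\hat e))=0$, Lemma 1(b) bounds its loss by $K\|\hat e-e\|^2$. Total regret is $O(\sqrt T)$. ∎

*Theorem 1.* Statement 1 implies statements 2 and 3 by Proposition 1. It implies statement 4, and hence 5, by Proposition 3.

If statement 1 fails, Proposition 2 refutes statement 3, and Proposition 4 refutes statements 4 and 5. The rule $\sigma$ of Lemma 6 is self-confirming at $g+hv$, uses every action, and has a nonzero payoff gradient there for small $h\ne0$. This refutes statement 2. ∎

### A.7. The Claims in Section 2.4

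For a posterior-separable cost, each term $P(s)H(\gamma_s,g)$ is a lower semicontinuous, convex, positively homogeneous function of $\tau_s$. This gives part 1 of Assumption 1.

At a positive vector, the Hessian of that term vanishes only in the radial direction. A null direction of the total Hessian therefore has the form $(\alpha_s\sigma_s)_s$ with $\sum_s\alpha_s\sigma_s=0$. For nondegenerate $\sigma$ this forces $\alpha=0$, which gives part 2.

The difference $C(\tau,g)-C(\bar\tau,g)$ is the expected Bregman divergence, under $H$, of $\gamma_s$ from the posterior $\gamma_a$ given the action. While $\gamma_a$ stays in a compact interior set, this divergence is at least $c\|\gamma_s-\gamma_a\|^2$. Bayes' rule is a bi-Lipschitz map from normalized likelihood vectors to posteriors, and $P(s)\ge c|\tau_s|$. This gives part 3. The chain rule and the supporting-line inequality show that the stated transformations preserve all three parts.

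Finally, suppose a posterior-separable cost is Shannon. Write $C-\lambda I=\sum_s\chi(\tau_s)$ for fixed $g$. Comparing the experiments with likelihood vectors $(x,x',\mathbf 1-x-x')$ and $(x+x',\mathbf 1-x-x')$ gives $\chi(x)+\chi(x')=\chi(x+x')$. So for every experiment the sum equals $\chi(\mathbf 1)=0$. ∎
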